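# Step-Length Cycles and Exact Local Rates of a Nonmonotone Modified BFGS Algorithm with Constant Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm N-MBFGS of Amini, Bahrami and Amiri multiplies the secant term of a modified BFGS update by a factor $\tau$ and backtracks, with ratio $\rho$, under the Zhang–Hager nonmonotone condition. We study its runs with constant parameters that converge to a minimizer at which the Hessian is positive definite and Hölder continuous. Suppose that $\tau\notin\{\rho,\rho^2,\dots\}$ and that the Armijo constant lies outside a closed set of Hausdorff dimension zero. Then the step lengths of every such run are eventually periodic. The cycle, which determines the exact rate, belongs to a finite list that does not depend on the objective function or on the dimension. For the published parameters there is one cycle, and the error is asymptotically multiplied by $-0.23976$ every two iterations. If only the Armijo constant is varied, in $(0,1/2]$, the rate is a devil's staircase. For $\tau=1$ we find the sharp threshold that replaces the classical bound $1/2$ on the Armijo constant for superlinear convergence.

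*2020 Mathematics Subject Classification.* 90C30; 90C53; 37E05

*Keywords.* BFGS method, Nonmonotone line search, Rate of convergence, Piecewise contraction

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable and need not be convex. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A quasi-Newton method for (1) takes the steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k,\tag{2}$$

and revises the positive definite matrix $B_k$ using $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

To obtain global convergence without convexity, Li and Fukushima [12] added a multiple of $s_k$ to $y_k$ in the BFGS formula. Amini, Bahrami and Amiri [2], drawing on [1, 18], also inserted a factor $\tau>0$. Their update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\tau\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*},\tag{3}$$

$$y_k^*=y_k+\Big(\bar C_k\|g_k\|^\mu+\max\Big\{0,-\frac{s_k^Ty_k}{\|s_k\|^2}\Big\}\Big)s_k.\tag{4}$$

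The second ingredient of their algorithm, N-MBFGS, is a nonmonotone line search. Such searches originate with Grippo, Lampariello and Lucidi [6]. The version used in [2] is that of Zhang and Hager [19], in which $\alpha_k$ is the first of $1,\rho,\rho^2,\dots$ that satisfies

$$f(x_k+\alpha d_k)\le C_k+\sigma\alpha g_k^Td_k.\tag{5}$$

Here $C_0=f_0$, $Q_0=1$ and

$$Q_{k+1}=\eta Q_k+1,\qquad C_{k+1}=(\eta Q_kC_k+f_{k+1})/Q_{k+1}.\tag{6}$$

The result proved in [2] is $\liminf\|g_k\|=0$. The experiments there use

$$\tau=0.1,\qquad\rho=0.46,\qquad\eta=0.2,\qquad\sigma=0.38.\tag{7}$$

With this $\tau$ the matrices underestimate the curvature tenfold, so the line search stays active however close the solution is. Table 1 of [2] also shows a curious regularity: on many unrelated problems N-MBFGS needs about 17 iterations and 45 function values. We therefore ask:

*Which step lengths does the averaged line search eventually choose when the secant equation is permanently mis-scaled, and what rate of convergence results?*

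The general rate theorems for nonmonotone methods give upper bounds. Zhang and Hager [19] proved R-linear convergence for strongly convex functions. Qian, Tao, Pan and Qi [16] and Kanzow and Lehmann [8] obtained rates under the Kurdyka–Łojasiewicz property, and Liu, Mordukhovich and Shen [13] treat the rule of [6]. For unscaled BFGS with a monotone search, Jin, Jiang and Mokhtari [7] proved an eventual linear bound that is independent of the condition number. Nocedal and Yuan [14] showed that self-scaling can obstruct superlinear convergence with unit steps. Self-similar BFGS runs are known for particular nonsmooth functions [11, 17]. We know of no earlier description of the steps selected by (5) when backtracking persists.

We prove the following for runs that converge to a minimizer with positive definite, Hölder continuous Hessian.

- For fixed $\tau,\rho,\eta$ and all $\sigma$ outside a closed set of Hausdorff dimension zero, the R-factor belongs to a finite set independent of $f$, $n$, $x_0$ and $B_0$. If moreover $\tau\notin\{\rho,\rho^2,\dots\}$, the step lengths eventually follow a cycle of an explicit map of an interval (Theorem 3.6).
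- For $\tau=1$ there is an explicit $\sigma_*(\rho,\eta)>1/2$ such that convergence is superlinear for $\sigma<\sigma_*$ and can be merely linear for $\sigma>\sigma_*$ (Theorem 3.8). The classical condition is $\sigma<1/2$ [4].
- For the values of $\tau,\rho,\eta$ in (7) and every $\sigma\le1/2$, all such runs have the same rate. It is a devil's staircase in $\sigma$ and equals $0.4896\ldots$ at $\sigma=0.38$. For uncountably many $\sigma$, no such run has eventually periodic step lengths (Theorem 4.2).

The main observation is that $(C_k-f(x^*))/(f_k-f(x^*))$ is, up to vanishing errors, an orbit of a piecewise contraction that does not involve $f$. Generic periodicity of exact orbits of piecewise contractions is due to Nogueira, Pires and Rosales [15]. Our count of cycles and our dimension estimate adapt arguments of Gaivão and Nogueira [5]. Staircases for maps with two branches are classical [9, 10]. We prove the versions we need, because our orbits are perturbed and the map is discontinuous.

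Section 2 describes the algorithm and the interval map. Section 3 contains the general analysis, Section 4 treats the parameters (7), and Section 5 concludes.

## 2. The Algorithm and Its Scalar Model

Throughout, $\tau,\mu,\bar C>0$ and $\sigma,\rho,\eta\in(0,1)$ are constants.

**Algorithm N-MBFGS** [2]

**Step 0.** Choose $x_0$ and a symmetric positive definite $B_0$. Put $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2.** Let $j_k$ be the least integer $j\ge0$ for which $\alpha=\rho^j$ satisfies (5). Put $\alpha_k=\rho^{j_k}$.

**Step 3.** Apply (2)–(4) and (6), increase $k$ by one and return to Step 1.

In (4) we allow any $\bar C_k\in[0,\bar C]$ for which $s_k^Ty_k^*>0$. This inequality is automatic when $\bar C_k>0$. The theory in [2] takes $\bar C_k=\bar C$, while the experiments switch between $0$ and $\bar C$.

**Remark 2.1.** *The matrices $A_k=B_k/\tau$ obey the ordinary BFGS formula with the pairs $(s_k,y_k^*)$. Thus the $j$th trial step is $\rho^j/\tau$ times a BFGS step.*

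With this in mind, define

$$t_j=\frac{\rho^j}{\tau},\qquad q_j=(1-t_j)^2,\qquad\theta_j=q_j+2\sigma t_j,\qquad\phi_j(v)=\frac{\eta v}{q_j}+1-\eta,\tag{8}$$

with $\phi_j\equiv\infty$ if $q_j=0$, and $\theta_{-1}=\infty$. Let $J$ be the least index with $t_J<2(1-\sigma)$. Since $\theta_j-1=t_j(t_j-2(1-\sigma))$,

$$\theta_0>\dots>\theta_{J-1}\ge1>\theta_J.$$

We call $\theta_0,\dots,\theta_{J-1}$ the *thresholds*.

To work on a compact interval, put $\Theta=2+t_0^2$, so that $\Theta>\theta_0+1$. Fix $U>\Theta$ such that

$$\phi_j(\Theta)<U-1\ \text{ whenever }q_j>0,\qquad\phi_0(U)<U-1\ \text{ if }q_0>\eta.\tag{9}$$

Since $q_j\to1$, such a $U$ exists, and it can be chosen independently of $\sigma$. On $X=[1,U]$ define

$$\psi_j(v)=\min\{U,\max\{1,\phi_j(v)\}\},\qquad K_j=\{v\in X:\theta_j\le v\le\theta_{j-1}\}.$$

The *scalar model* is the map

$$T(v)=\psi_{j(v)}(v),\qquad j(v)=\min\{j\ge0:\theta_j\le v\}\le J.\tag{10}$$

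A *cycle* is a periodic orbit of $T$. Its *word* is the sequence of indices $j(v)$ along one period.

**Remark 2.2.** *The maps $\psi_j$ do not depend on $\sigma$; only the thresholds do. Also $T(v)>1$ for every $v\in X$, because $\theta_j>q_j$.*

## 3. Convergence Analysis

We call a run of the algorithm *regular* if it satisfies the following assumptions.

**(H1)** The run is infinite and $x_k\to x^*$, where $\nabla f(x^*)=0$.

**(H2)** Near $x^*$ the function $f$ is twice continuously differentiable, $G=\nabla^2f(x^*)$ is positive definite, and $\|\nabla^2f(x)-G\|\le L\|x-x^*\|^\nu$ for some $L,\nu>0$.

For example, if $f$ is strongly convex with locally Lipschitz Hessian and $\bar C_k=\bar C$, every infinite run is regular. Indeed, a subsequence tends to the minimizer by [2, Theorem 3.6], and $f_{k+1}=C_{k+1}-\eta Q_k(C_k-C_{k+1})$ converges because $C_k$ does.

For a regular run write

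$$z_k=x_k-x^*,\qquad e_k=f_k-f(x^*),\qquad c_k=C_k-f(x^*),\qquad\gamma_k=\eta Q_k/Q_{k+1}.$$

Then $0<\gamma_k\le\eta$ and $\gamma_k\to\eta$. By (5) and (6),

$$c_{k+1}=\gamma_kc_k+(1-\gamma_k)e_{k+1},\qquad e_{k+1}\le c_{k+1}\le c_k.\tag{11}$$

For large $k$, the numbers $e_k$, $\|z_k\|^2$ and $\|g_k\|^2$ are positive and have bounded ratios. For such $k$ we put

$$u_k=c_k/e_k\ge1,\qquad\hat u_k=\min\{u_k,U\}.$$

We use two results of Byrd and Nocedal [3, Theorems 2.1 and 3.2]. Let $A_k$, $k\ge k_0$, be generated from a symmetric positive definite matrix by the BFGS formula, with pairs $(s_k,y_k^*)$ satisfying $s_k^Ty_k^*>0$.

**(BN1)** If $s_k^Ty_k^*/\|s_k\|^2$ is bounded away from zero and $\|y_k^*\|^2/s_k^Ty_k^*$ is bounded, there are $\beta_1,\beta_2>0$ such that, for every $k$, at least half of the indices $i\in[k_0,k]$ satisfy

$$\|A_is_i\|\le\beta_1\|s_i\|,\qquad s_i^TA_is_i\ge\beta_2\|s_i\|^2.\tag{12}$$

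**(BN2)** If $G$ is symmetric positive definite and $\sum\|y_k^*-Gs_k\|/\|s_k\|<\infty$, then $\|(A_k-G)s_k\|/\|s_k\|\to0$.

**Lemma 3.1.** *In a regular run, $\tau d_k=-z_k+o(\|z_k\|)$.*

*Proof.* For large $k$ we have $s_k^Ty_k>0$. Hence (4) and (H2) give

$$\frac{\|y_k^*-Gs_k\|}{\|s_k\|}\le L\max\{\|z_k\|,\|z_{k+1}\|\}^\nu+\bar C\|g_k\|^\mu\to0.\tag{13}$$

So (BN1) applies to $A_k=B_k/\tau$ from some index on. If $i$ satisfies (12), then

$$-g_i^Td_i\ge\tau\beta_2\|d_i\|^2,\qquad\tau\beta_2\|d_i\|\le\|g_i\|\le\tau\beta_1\|d_i\|.$$

For large such $i$, the segment $[x_i,x_i+d_i]$ lies in a ball on which $\|\nabla^2f\|\le2\|G\|$. Since $f_i\le C_i$, Taylor's formula shows that every $\alpha\le\min\{1,(1-\sigma)\tau\beta_2/\|G\|\}$ satisfies (5). Thus these $\alpha_i$ are bounded away from zero.

Moreover $\|z_{i+1}\|\le\|z_i\|+\|d_i\|=O(\|d_i\|)$. Therefore, for a constant $b>0$,

$$c_i-e_{i+1}\ge\sigma\alpha_i\tau\beta_2\|d_i\|^2\ge b\,e_{i+1}.$$

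By (11), $c_{i+1}\le\big(\eta+\frac{1-\eta}{1+b}\big)c_i$ at these indices, and $c_k$ never increases. Hence $c_k$, $e_k$ and $\|z_k\|$ tend to zero geometrically, and the bound in (13) is summable.

Now (BN2) gives

$$\tau Gd_k=-g_k+o(\|d_k\|)=-Gz_k+o(\|z_k\|)+o(\|d_k\|).$$

This implies first $\|d_k\|=O(\|z_k\|)$ and then the assertion. ∎

On $X$ we use the metric $D(v,v')=|\log(v/v')|$.

**Lemma 3.2.** *In a regular run, $j_k\le J$ for large $k$, and*

$$\theta_{j_k}-o(1)\le u_k\le\theta_{j_k-1}+o(1),\tag{14}$$

$$z_{k+1}=(1-t_{j_k})z_k+o(\|z_k\|),\tag{15}$$

$$u_{k+1}=\gamma_ku_k\frac{e_k}{e_{k+1}}+1-\gamma_k,\qquad\frac{e_{k+1}}{e_k}=q_{j_k}+o(1).\tag{16}$$

*Furthermore:*

*(a) $D(\hat u_k,K_{j_k})\to0$.*

*(b) $D(\hat u_{k+1},\psi_{j_k}(\hat u_k))\to0$ along the indices with $u_k\le U$, and along all indices if $q_0\le\eta$.*

*(c) Let $q_0>\eta$. There is $\xi<1$ such that, for large $k$, $u_k>U$ implies $j_k=0$ and $\eta/(2q_0)\le u_{k+1}/u_k\le\xi$. For large $k$, the conditions $u_k\le U$ and $q_{j_k}>0$ imply $u_{k+1}\le U$.*

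*Proof.* We have $e_k=\frac12z_k^TGz_k(1+o(1))$. By Lemma 3.1, for each $j\le J$,

$$f(x_k+\rho^jd_k)-f(x^*)=(q_j+o(1))e_k,\qquad-\rho^jg_k^Td_k=(2t_j+o(1))e_k.$$

So the $j$th trial passes (5) if and only if $u_k\ge\theta_j+o(1)$. As $u_k\ge1>\theta_J$, we obtain $j_k\le J$, (14), (15) and the second part of (16). The first part of (16) is (11) divided by $e_{k+1}$.

By (14), for large $k$ the inequality $u_k\ge\Theta$ forces $j_k=0$, and (a) follows.

Along the indices with $u_k\le U$, (16) gives $u_{k+1}=\phi_{j_k}(u_k)+o(1)$ if $q_{j_k}>0$, and $u_{k+1}\to\infty$ if $q_{j_k}=0$. If $q_0\le\eta$ and $u_k>U$, then $u_{k+1}\ge U+1-\eta-o(1)$, so $\hat u_{k+1}=U=\psi_0(U)$. This proves (b).

Part (c) follows from (9) and (16), since $\phi_0(v)/v\le\phi_0(U)/U<1$ for $v\ge U$. ∎

The slopes $\eta/q_j$ may be large. Nevertheless every branch contracts the metric $D$.

**Lemma 3.3.** *Each $\psi_j$ is nondecreasing and $\lambda$-Lipschitz for $D$, where $\lambda=1-(1-\eta)/U<1$. Every cycle attracts the $T$-orbit of one of the points $1,\theta_0,\dots,\theta_{J-1}$. In particular, there are at most $J+1$ cycles.*

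*Proof.* Where $\psi_j$ is not truncated, its derivative in the variable $\log v$ is

$$\frac{v\phi_j'(v)}{\phi_j(v)}=1-\frac{1-\eta}{\phi_j(v)}\in[0,\lambda].$$

Given a cycle, choose its point $v$ that is closest to the left endpoint $\ell$ of its own interval $K_{j(v)}$. By induction on $i$, we have $T^i\ell\le T^iv$ and $D(T^i\ell,T^iv)\le\lambda^iD(\ell,v)$, and hence $j(T^i\ell)=j(T^iv)$. So the cycle attracts $\ell$. ∎

A *$\delta$-path of length $N\le\infty$* is a sequence $(v_i,w_i)_{0\le i\le N}$ in $X\times\{0,\dots,J\}$ with

$$D(v_i,K_{w_i})\le\delta\quad(i\le N),\qquad D(v_{i+1},\psi_{w_i}(v_i))\le\delta\quad(i<N).\tag{17}$$

A *path* is a $0$-path. For finite $N$, the word of a path is $w=w_0\dots w_{N-1}$, and we put $\psi_w=\psi_{w_{N-1}}\circ\dots\circ\psi_{w_0}$. Let $\Lambda_N(\sigma)$ be the compact set of endpoints $v_N$ of paths of length $N$.

For fixed $\tau,\rho,\eta$, let $E_0=(0,1)\cap\{1-t_j/2:j\ge0\}$, and define the *exceptional set*

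$$E=E_0\cup\{\sigma\in(0,1):\text{every }\Lambda_N(\sigma)\text{ contains a threshold}\}.$$

The set $E_0$ is countable and closed in $(0,1)$, and $J$ is locally constant outside it. There, conditions (17) are preserved under limits in $(v_i)$, $\delta$ and $\sigma$. This is what we use when we appeal to compactness below.

**Lemma 3.4.** *The set $E$ is closed in $(0,1)$ and has Hausdorff dimension zero.*

*Proof.* Closedness follows by compactness.

For a nonempty word $w$, the contraction $\psi_w$ has a unique fixed point, which does not depend on $\sigma$. Each $\theta_i$ is strictly increasing in $\sigma$. Hence only countably many $\sigma$ make a threshold the fixed point of some $\psi_w$. Let $P$ consist of these values and of $E_0$.

Fix $s>0$ and $\sigma_0\notin P$, and choose $m$ with $2^J\lambda^{ms}<1$. A path for $\sigma_0$ meets each threshold at most once. The letter $w_i$ is determined by $v_i$, except at a threshold, where there are two choices. So the paths of length $m$ from a given point carry at most $2^J$ words.

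By compactness, no new word of length $m$ appears when the starting point and $\sigma$ are moved slightly. Covering $X$ by finitely many such neighborhoods, we obtain $r>0$ and an open interval $V\ni\sigma_0$, disjoint from $E_0$, with the following property. The paths of length $m$ that start in a given set of diameter at most $r$, taken over all $\sigma\in V$, carry at most $2^J$ words.

Choose $N_0$ with $\lambda^{N_0}\log U\le r$. If $w$ has length at least $N_0$, then $\psi_w(X)$ has diameter at most $r$, so $w$ has at most $2^J$ continuations of length $m$. Thus at most $(J+1)^{N_0}2^{Jl}$ words of length $N_0+lm$ occur for $\sigma\in V$.

If $\sigma\in E\cap V$, then $q_i+2\sigma t_i\in\psi_w(X)$ for one of these words and some $i<J$. For given $w$ and $i$, this confines $\sigma$ to an interval of length $O(\lambda^{lm})$. The sum of the $s$th powers of these lengths is $O((2^J\lambda^{ms})^l)$, which tends to zero as $l\to\infty$.

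Hence $E\cap V$ has zero $s$-dimensional Hausdorff measure. Countably many such $V$ cover $(0,1)\setminus P$, and $s>0$ was arbitrary. ∎

**Lemma 3.5.** *Let $\sigma\notin E$. There are $\delta>0$ and $N_1$ with the following properties.*

*(a) For every $\delta$-path of length $N\ge N_1$ there are $k<l\le N_1$ such that $w_{k+i}=w_{l+i}$ whenever $i\ge0$ and $l+i\le N$.*

*(b) If $N=\infty$ and the errors in (17) tend to zero, then $(w_i)$ eventually repeats the word of a cycle.*

*(c) The cycles contain no threshold, and they and their words are unchanged by small changes of $\sigma$.*

*Proof.* Choose $N_0$ and $r>0$ such that $\Lambda_{N_0}(\sigma)$ is at distance more than $3r$ from all thresholds. By compactness there is a positive $\delta\le(1-\lambda)r/2$ such that every $\delta$-path of length $N_0$ ends within $r$ of $\Lambda_{N_0}(\sigma)$.

On any $\delta$-path, the points $v_i$ with $i\ge N_0$ are then more than $2r$ from the thresholds. For these $i$ we have $w_i=j(v_i)$, and $j(\cdot)$ is constant within distance $r$ of $v_i$.

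(a) Put $N_1=N_0+\lceil(\log U)/r\rceil$. There are $N_0\le k<l\le N_1$ with $D(v_k,v_l)\le r$. Then $w_k=w_l$, and if $l<N$,

$$D(v_{k+1},v_{l+1})\le\lambda r+2\delta\le r.$$

Induction proves (a).

(b) Let $p=l-k$ and $w=w_k\dots w_{l-1}$. Since $\psi_w$ is a contraction and the errors vanish, $v_{k+ip}$ tends to the fixed point of $\psi_w$ as $i\to\infty$. The other residue classes modulo $p$ converge to its successive images. These limits are at least $2r$ from the thresholds, so they form a periodic orbit of $T$ with the same letters.

(c) Cycles lie in $\Lambda_{N_0}(\sigma)$, so they avoid the thresholds and persist for $\sigma'$ near $\sigma$. Conversely, a cycle for such a $\sigma'$ is an infinite periodic $\delta$-path for $\sigma$. Its letters therefore equal $j(v_i)$, and it is a cycle for $\sigma$. ∎

We can now prove the main result.

**Theorem 3.6.** *Fix $\tau>0$ and $\rho,\eta\in(0,1)$, and let $\sigma$ lie outside the set $E$ of Hausdorff dimension zero.*

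*(i) Consider a regular run in which $\alpha_k=\tau<1$ for only finitely many $k$. This is automatic if $\tau\notin\{\rho,\rho^2,\dots\}$. Then $(j_k)$ eventually repeats the word $w_0\dots w_{p-1}$ of one of the at most $J+1$ cycles of $T$. With $\kappa=\prod_{i<p}(1-\rho^{w_i}/\tau)$,*

$$x_{k+p}-x^*=\kappa(x_k-x^*)+o(\|x_k-x^*\|),\qquad\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=|\kappa|^{1/p}.\tag{18}$$

*(ii) In every other regular run, $\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}=\sqrt\eta$.*

*(iii) Conversely, every cycle with $\kappa\ne0$ occurs in a regular run, with $\bar C_k=0$, on some $C^\infty$ function of one variable.*

*Proof.* (i) If $q_0>\eta$, then $q_{j_k}>0$ for large $k$, and Lemma 3.2(c) shows that eventually $u_k\le U$. Hence, whether or not $q_0>\eta$, Lemma 3.2 shows that a tail of $(\hat u_k,j_k)$ is a $\delta$-path with vanishing errors. Lemma 3.5(b) gives the periodicity. Applying (15) $p$ times gives (18).

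(ii) Here $\tau=\rho^m$ with $m\ge1$, and $j_k=m$ infinitely often. By (16), $u_{k+1}\to\infty$ along these $k$. If $q_0\le\eta$, the proof of Lemma 3.2(b) would give $u_k>U$ and $j_k=0$ for all large $k$. So $q_0>\eta$.

Let $k'<k''$ be consecutive large indices with $j_k=m$, and fix $U'>U$. By Lemma 3.2(c), $k''-k'\to\infty$, and boundedly many $k\in(k',k'']$ satisfy $U<u_k\le U'$.

The indices in $(k',k'']$ with $u_k\le U$ form an interval ending at $k''$. They give a $\delta$-path whose last letter $m$ does not occur earlier in it. By Lemma 3.5(a), its length is less than $N_1$.

Thus $\{k:u_k\le U'\}$ has density zero for every $U'$. By (11),

$$\frac{c_{k+1}}{c_k}=\frac{\gamma_k}{1-(1-\gamma_k)/u_{k+1}}\in[\gamma_k,1],$$

and therefore $c_k^{1/k}\to\eta$. Since $e_k\le c_k$ and $e_{k''}\ge c_{k''}/U$, we get $\limsup e_k^{1/k}=\eta$, which proves (ii).

(iii) Let $v>1$ be a point of the cycle and let $M$ be a large integer. First run the iteration on $x^2/2$, with $\bar C_k=0$, starting at index $M+1$ from

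$$x_{M+1}=1,\qquad B_{M+1}=\tau,\qquad C_{M+1}=v/2.$$

Then $B_k=\tau$ throughout, and (14)–(16) hold without error terms. The only perturbation is $\gamma_k-\eta$, which is uniformly small for large $M$. The branches contract and the cycle avoids the thresholds, so $\hat u_k$ stays near the cycle and $j_k$ follows its word.

The iterates are nonzero because $\kappa\neq0$. They tend to zero because $C_k-C_{k+1}\ge(1-\eta)\sigma t_Jx_k^2$. Let $Z$ be the countable compact set consisting of $0$, $1$ and all trial points.

It remains to supply the first iterations. For $\varepsilon>0$ put $x_k=-(M+1-k)\varepsilon$ for $0\le k\le M$, and prescribe

$$g_M=x_M,\qquad g_{k-1}=g_k\Big(1+\frac{s_{k-1}}{\tau s_k}\Big)\quad(1\le k\le M),\qquad B_0=-g_0/s_0.$$

In one variable, (3) reads $B_{k+1}=\tau y_k/s_k$ when $s_ky_k>0$ and $\bar C_k=0$. It gives $B_k=-g_k/s_k>0$, hence $d_k=s_k$, for $k\le M$. It also gives $B_{M+1}=\tau$.

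Prescribe $f_{k+1}=C_k+\sigma g_ks_k$ for $k<M$, so that these unit steps are accepted. Choose $f_0$ so that $\gamma_MC_M+(1-\gamma_M)/2=v/2$. Then $C_M>1/2$ does not depend on $\varepsilon$, and the unit step to $x_{M+1}=1$ is accepted for small $\varepsilon$.

Choose such an $\varepsilon$ with $x_0,\dots,x_M\notin Z$. Finally, modify $x^2/2$ smoothly in small neighborhoods of these points, disjoint from $Z$, so that it takes the prescribed values and derivatives. ∎

**Remark 3.7.** *If $\tau\ne1$, no regular run converges superlinearly, even for $\sigma\in E$. If eventually $j_k=0$, the rate is $|1-1/\tau|$ by (15). Otherwise $u_k\le\Theta$ infinitely often, and $c_{k+1}\ge\gamma_kc_k$ shows that the R-factor is at least $\sqrt\eta$.*

For $\tau=1$ the scalar model also decides when superlinear convergence is guaranteed. In this case $q_j=(1-\rho^j)^2$. When $q_j>\eta$, the map $\phi_j$ has the fixed point $\pi_j=(1-\eta)q_j/(q_j-\eta)>1$. Put

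$$\sigma_*=\inf\Big\{\frac{\pi_j-q_{j-1}}{2\rho^{j-1}}:\ j\ge1,\ q_j>\eta\Big\}.\tag{19}$$

The term with index $j$ exceeds $1-\rho^{j-1}/2$, so $\sigma_*>1/2$.

**Theorem 3.8.** *Let $\tau=1$ and $\sigma,\rho,\eta\in(0,1)$. If $\sigma<\sigma_*$, every regular run eventually takes unit steps and converges Q-superlinearly. If $\sigma>\sigma_*$, the run on $f(x)=x^2/2$ with $B_0=1$ and sufficiently small $x_0\neq0$ is regular, never takes a unit step, and converges only linearly.*

*Proof.* Let $\sigma<\sigma_*$. For $1\le j\le J$, either $q_j\le\eta$ or $\theta_{j-1}<\pi_j$. In both cases $\phi_j(v)>v$ on $[1,\theta_{j-1}]$. By (14) and (16) there is $b>0$ such that, for large $k$, $j_k\ge1$ implies $u_k\le\Theta$ and $u_{k+1}\ge u_k+b$.

Hence $j_k=0$ for arbitrarily large $k$. Since $q_0=0$, such a step gives $u_{k+1}>\Theta$, and so $j_{k+1}=0$. Now (15) yields $z_{k+1}=o(\|z_k\|)$.

Let $\sigma>\sigma_*$. Choose $j\ge1$ and $v$ with $q_j>\eta$ and $1<\pi_j<v<\theta_{j-1}$. Then $j\le J$. In the stated run, $|x_k|\le|x_0|$ and $1\le B_k\le1+\bar C|x_0|^\mu$. The $i$th trial point is $(1-\rho^i/B_k)x_k$.

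Suppose that $u_k\le v$, as holds for $k=0$. If $|x_0|$ is small enough, independently of $k$, then trials $0,\dots,j-1$ fail and trial $J$ passes. So $j\le j_k\le J$ and $e_{k+1}/e_k\ge q_j$. As $\gamma_k\le\eta$, (16) gives $u_{k+1}\le\phi_j(v)<v$.

By induction, $1-\rho\le x_{k+1}/x_k\le1-\rho^J/2$ for all $k$. ∎

For $\rho=0.46$ and $\eta=0.2$, the infimum in (19) is attained at $j=2$ and equals $0.965\ldots$.

## 4. The Parameters of the Numerical Experiments

We now take $\tau=0.1$, $\rho=0.46$ and $\eta=0.2$, as in [2], and determine the rate for every $\sigma\in(0,1/2]$, exceptional or not. We need a version of the rotation number of [9, 10] that allows errors and arbitrary choices at the discontinuity.

**Lemma 4.1.** *Let $F_0,F_1$ be affine maps of $\mathbb R$ with slopes in $(0,1)$ and fixed points $a_0>a_1$. There is a continuous nonincreasing function $\omega:[a_1,a_0]\to[0,1]$ with $\omega(a_0)=0$ and the following property. If $\theta\in[a_1,a_0]$, $b_i\in\{0,1\}$ and*

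$$v_{i+1}=F_{b_i}(v_i)+o(1),\qquad v_i\le\theta+o(1)\ \text{ if }b_i=0,\qquad v_i\ge\theta-o(1)\ \text{ if }b_i=1,\tag{20}$$

*then $(b_0+\dots+b_{N-1})/N\to\omega(\theta)$.*

*Proof.* Put $Y=[F_1(\theta),F_0(\theta)]$, which contains $\theta$. A *$\theta$-string* is a sequence that satisfies (20) without errors and starts in $Y$. It stays in $Y$, because $v\le F_0(v)\le F_0(\theta)$ for $v\le\theta$, and $F_1(\theta)\le F_1(v)\le v$ for $v\ge\theta$. The *weight* of a string of length $N$ is $b_0+\dots+b_{N-1}$.

If $h_0,h_1$ are the slopes, then $F_0\circ F_1-F_1\circ F_0$ is the constant

$$\Delta=(1-h_0)(1-h_1)(a_0-a_1)>0.$$

Let $\theta\le\theta'\le\min\{\theta+\Delta,a_0\}$. We claim that the weight of a $\theta'$-string $(v_i',b_i')$ exceeds that of a $\theta$-string $(v_i,b_i)$ of the same length by at most one.

Put $n_i'=\sum_{l<i}b_l'$ and $n_i=1+\sum_{l<i}b_l$. We show by induction that $(n_i',v_i')<(n_i,v_i)$ lexicographically. This holds for $i=0$.

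- If $n_i'=n_i$ and $v_i'<v_i$, then $b_i'\le b_i$. The order persists because both maps are increasing.
- If $n_i'<n_i$, then $n_{i+1}'<n_{i+1}$ unless $n_i=n_i'+1$, $b_i'=1$ and $b_i=0$. In that case $n_{i+1}'=n_{i+1}$ and
$$v_{i+1}'\le F_1(F_0(\theta'))<F_1(F_0(\theta))+\Delta=F_0(F_1(\theta))\le v_{i+1}.$$

This proves the claim.

Let $I_N(\theta)$ be the convex hull of the weights of $\theta$-strings of length $N$, divided by $N$. By the claim with $\theta'=\theta$, it has length at most $1/N$.

Consider a sequence satisfying (20). Moving each $v_i$ by $o(1)$, we may assume that the two inequalities hold exactly. The point of $Y$ nearest to $v_i$ satisfies the same inequality as $v_i$, so $F_{b_i}$ maps it into $Y$. Thus

$$\operatorname{dist}(v_{i+1},Y)\le\max\{h_0,h_1\}\operatorname{dist}(v_i,Y)+o(1),$$

and the distance tends to zero. By compactness, every sufficiently late block of $N$ consecutive $b_i$ belongs to a $\theta$-string.

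The upper and lower limits of the averages of $b_i$ therefore lie in $I_N(\theta)$ for every $N$. Infinite strings exist, so these intervals have exactly one common point, which we call $\omega(\theta)$.

By compactness again, $I_N(\theta')\subset I_N(\theta)$ for $\theta'$ near $\theta$. Hence $\omega$ is continuous. The claim shows that it is nonincreasing. The constant string $v_i=a_0$, $b_i=0$ gives $\omega(a_0)=0$. ∎

**Theorem 4.2.** *Let $\tau=0.1$, $\rho=0.46$, $\eta=0.2$ and $0<\sigma\le1/2$. There are a number $\sigma_c=0.3287\ldots$ and a function $R$ with the following properties.*

*(i) Every regular run satisfies $\|x_k-x^*\|^{1/k}\to R(\sigma)$.*

*(ii) $R$ is continuous, nonincreasing and locally constant outside $E$. It equals $(0.23976\cdot1.116)^{1/3}=0.6443\ldots$ for $\sigma\le0.067$, and $\sqrt{0.23976}=0.4896\ldots$ for $\sigma\ge\sigma_c$.*

*(iii) If $\sigma>\sigma_c$, and in particular if $\sigma=0.38$, the step lengths of every regular run eventually alternate between $\rho^3$ and $1$, and*

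$$x_{k+2}-x^*=-0.23976\,(x_k-x^*)+o(\|x_k-x^*\|).$$

*(iv) For uncountably many $\sigma$, no regular run has eventually periodic step lengths.*

*Proof.* Here $J=3$, and (8) gives the following exact values.

| $j$ | $t_j$ | $q_j$ | $\theta_j$ |
|---|---|---|---|
| 0 | 10 | 81 | $81+20\sigma$ |
| 1 | 4.6 | 12.96 | $12.96+9.2\sigma$ |
| 2 | 2.116 | 1.245456 | $1.245456+4.232\sigma$ |
| 3 | 0.97336 | $0.02664^2$ | $0.02664^2+1.94672\sigma$ |

Put $\theta=\theta_2<3.4$ and

$$F_0(v)=\phi_0(\phi_3(v))=(0.69583\ldots)v+0.80197\ldots,\qquad F_1(v)=\phi_2(v)=(0.16058\ldots)v+0.8.$$

Their fixed points are $a_0=2.6366\ldots$ and $a_1=0.9530\ldots<\theta$. Define $\sigma_c=(a_0-1.245456)/4.232$.

We apply (14) and (16) for large $k$. If $u_k>12$, then $j_k\le2$ and $u_{k+1}<u_k/2$. So $u_k\le12$ for some arbitrarily large $k$. At such an index there are two possibilities.

- $j_k=2$. Then $u_{k+1}=F_1(u_k)+o(1)<3$.
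- $j_k=3$. Then $u_k<3.4$ and $u_{k+1}=\phi_3(u_k)+o(1)>282$. Hence $j_{k+1}=0$ and $u_{k+2}=F_0(u_k)+o(1)<3.2$.

Thus a tail of $(j_k)$ splits into blocks $(3,0)$ and $(2)$, which we label $b_i=0$ and $b_i=1$. The values $v_i$ of $u_k$ at the beginnings of the blocks satisfy (20).

If $\sigma\le\sigma_c$, Lemma 4.1 shows that the blocks $(2)$ have frequency $\omega=\omega(\theta)$.

If $\sigma>\sigma_c$, we use $F_1\le F_0$ on $[1,\infty)$ to get $\limsup v_i\le a_0<\theta$. Then eventually $b_i=0$, and we set $\omega=0$.

By (15), up to a relative error $o(1)$, a block $(3,0)$ multiplies $z_k$ by $0.02664\cdot(-9)=-0.23976$, and a block $(2)$ multiplies it by $-1.116$. This proves (iii). It also proves (i), with

$$\log R(\sigma)=\frac{(1-\omega)\log0.23976+\omega\log1.116}{2-\omega}.\tag{21}$$

The right side increases with $\omega$, so $R$ is continuous and nonincreasing in $\sigma$.

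The maps $F_0$ and $F_1$ exchange the points $1.0456\ldots$ and $1.5295\ldots$. For $\sigma\le0.067$, $\theta$ lies between these points, so $\omega=1/2$.

Eventually periodic step lengths force $\omega$ to be rational. For $\sigma\notin E$, the map $T$ has a cycle by Lemma 3.5(b), so regular runs exist by Theorem 3.6(iii). Their step lengths are eventually periodic by Theorem 3.6(i). Thus $\omega$ is continuous and rational-valued outside the closed set $E$, hence locally constant there. This completes (ii).

Finally, $\omega$ takes every irrational value in $(0,1/2)$, which proves (iv). ∎

Part (iv) shows that the exceptional set in Theorem 3.6 cannot in general be replaced by a countable set.

Part (iii) can be compared with the published data; we report no new computer experiments. One cycle costs two iterations and $4+1=5$ function values. Consider an ideal run that follows the cycle from the start, beginning with the short step. After $2m+1$ iterations it has reduced the gradient by the factor $0.02664\cdot0.23976^m$. The stopping test $\|g_k\|\le10^{-6}\|g_0\|$ of [2] is first met at $m=8$, after 17 iterations and 45 function values, including $f_0$.

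The table lists some problems from [2, Table 1] on which BFGS finishes quickly, so that the local regime can be expected to dominate. Entries are iterations/function values. The agreement is an illustration only, since our theorems do not bound the initial phase.

| Problem ($n=1000$) | BFGS | N-MBFGS |
|---|---|---|
| Raydan 2 | 5/7 | 16/43 |
| Diagonal 5 | 5/7 | 16/43 |
| Diagonal 7 | 5/8 | 17/46 |
| Diagonal 8 | 4/7 | 15/39 |
| Ex. TET | 7/14 | 17/49 |
| Ex. DEN. B | 7/11 | 16/46 |
| HIMMELH | 6/11 | 17/49 |
| Ideal cycle | | 17/45 |

The proofs of Lemma 3.1, (14) and (15) also apply to the monotone rule $\eta=0$. There $u_k=1$, so eventually $j_k=3$ and the rate is $0.02664$. With the parameters (7), averaging therefore multiplies the asymptotic number of iterations per digit by about five. Each nearly exact step leaves $C_k$ far above $f_k$, and the next search uses this slack to accept a step ten times too long.

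## 5. Conclusions

For regular runs of N-MBFGS with constant parameters, the line search is governed by a piecewise contraction of an interval that does not depend on the objective function. Outside a set of Armijo constants of Hausdorff dimension zero, this gives finitely many possible R-factors. If also $\tau\notin\{\rho,\rho^2,\dots\}$, it gives eventually periodic step lengths. It further yields the exact rate for the published parameters and the sharp threshold for superlinear convergence when $\tau=1$.

The results are asymptotic. We have not estimated how long a run takes to reach its cycle, and for general $\tau,\rho,\eta$ we have not classified the runs with $\sigma\in E$.
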